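# A short proof that most probable strings and translations are hard to find

Claude

*Autonomous unpublished manuscript*

**Abstract**

Casacuberta and de la Higuera proved that the most probable string problem for Stochastic Regular Grammars is **NP**-complete, that its optimization version is **APX**-hard, and that both facts carry over to translation schemes. We derive these theorems from a simpler grammar. It picks a triple from a given family, writes the name of that triple at the triple's three positions, and writes random names elsewhere. The probability of a string is then proportional to the size of a family of disjoint triples. The only outside result used is the classical **NP**-completeness of exact cover. In particular, the PCP theorem is not needed.

**Keywords:** stochastic grammars, consensus string, stochastic translations, exact cover, hardness of approximation.

## 1 Introduction

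An ambiguous stochastic grammar spreads the probability of a string over several derivations. Its best derivation is easy to find, but need not spell its best string. Casacuberta and de la Higuera [2] showed that the best string is hard to find, and even to approximate, already for regular grammars. Related **NP**-hardness results had been obtained by Sima'an [11] for tree grammars and by Goodman [6] for hidden Markov models.

The known proofs for finite-state models share a plan, which we keep: choose a component at random, and arrange that the probability of a string counts the components able to produce it. In [2] a component tests a clause. It has two tracks of non-terminals to remember whether the clause is already satisfied, separate rules for positive, negative and absent variables, and two different endings. For closely related mixture models, de Campos [4] uses two components per clause and a correcting variable, and Conaty, Mauá and de Campos [3, Theorem 3] use seven components per clause, each fixing three positions.

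The simplest earlier proofs known to us, and the closest to ours, are the reduction from clique of Lyngsø and Pedersen [9] and its independent set counterpart [3, Theorem 1]. They use one component per vertex, which treats the vertex itself, its neighbours and its non-neighbours in three different ways. The components produce different numbers of strings, so they are rebalanced by weights exponential in the degrees.

In the reduction below, a component only signs its name at three positions. It has one track and two kinds of position, and every random choice is uniform. Nothing has to encode the conflicts between components, because a position cannot hold two names.

The argument for approximation also rests on less. In [2] it relies on the **APX**-completeness of *Max-SAT*, and hence on the PCP theorem. We use two elementary devices instead, both borrowed: repeating the instance, as do Park and Darwiche [10] and later [3, 4], and asking one **NP** question for each threshold in a geometric progression, as do Khanna, Motwani, Sudan and Vazirani [8]. The passage from grammars to translations is that of [2]. The theorems are known; our contribution is the reduction and the shorter route through it.

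## 2 The Most Probable String Problem

We use the models and problems of [2].

**Definition 1:** A *Stochastic Regular Grammar* (*SRG*) $G=\langle N,\Sigma,R,S,P\rangle$ has finite sets $N$ of non-terminals and $\Sigma$ of terminals, a start symbol $S\in N$, and a set $R$ of rules $A\to aB$ or $A\to a$, with $A,B\in N$ and $a\in\Sigma$. The function $P$ gives each rule a positive rational probability, and these sum to 1 for each left-hand side.

**Definition 2:** The probability of a derivation is the product of the probabilities of its rules. For $x\in\Sigma^\star$, $pr_G(x)$ is the sum of the probabilities of the derivations of $x$ from $S$.

**Problem** *Most Probable String* (*MPS*).
**Instance** An *SRG* $G$ and a rational $p>0$.
**Question** Does some $x$ with $|x|\le|N|$ satisfy $pr_G(x)\ge p$?

**Problem** *Restricted Most Probable String* (*RMPS*).
**Instance** An *SRG* $G$, a natural number $d\le |N|$ and a rational $p>0$.
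**Question** Does some $x$ with $|x|=d$ satisfy $pr_G(x)\ge p$?

We reduce from *Exact Cover by 3-Sets* (*X3C*), which is **NP**-complete [5, Section 3.1.2]. An instance is a family $F$ of $m\ge1$ three-element subsets, or *triples*, of $\{1,\dots,n\}$, where $n=3q$. A *packing* is a subfamily of pairwise disjoint triples, and $\nu$ denotes the largest size of a packing. The question is whether $\nu\ge q$. A packing of size $q$ is called an *exact cover*.

Given $F$, let $G$ have terminals $F\cup\{\#\}$, so that each triple is also a letter. Its non-terminals are $S$ and the $A^T_j$, for $T\in F$ and $0\le j\le n$. For each $T\in F$ and $1\le j\le n$ the rules are:

| Rule | Condition | Probability |
|---|---|---|
| $S\to \#\,A^T_0$ | | $1/m$ |
| $A^T_{j-1}\to T\,A^T_j$ | $j\in T$ | $1$ |
| $A^T_{j-1}\to a\,A^T_j$ | $j\notin T$, each $a\in F$ | $1/m$ |
| $A^T_n\to\#$ | | $1$ |

For example, let $n=6$ and let $F$ consist of $a=\{1,2,3\}$, $b=\{3,4,5\}$ and $c=\{4,5,6\}$. Every derivation has probability $1/81$. Only $b$ can produce $\#aabbbc\#$. Both $a$ and $c$ can produce $\#aaaccc\#$, which therefore has probability $2/81$.

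**Theorem 1:** *MPS* and *RMPS* are **NP**-complete.

**Proof of Theorem 1:**

The grammar generates only strings $\#w\#$ with $w\in F^n$. Put

$$C(w)=\{T\in F:\ w_j=T\text{ for all }j\in T\}.$$

The string $\#w\#$ has one derivation for each $T\in C(w)$, and no others. Each of them makes $1+(n-3)$ choices of probability $1/m$. Hence

$$pr_G(\#w\#)=\frac{|C(w)|}{m^{n-2}}.\tag{1}$$

The family $C(w)$ is a packing: if $T,T'\in C(w)$ share a point $j$, then $T=w_j=T'$. Conversely, every packing is contained in some $C(w)$: write each of its triples at that triple's three positions, and fill the rest arbitrarily. So

$$\max_x pr_G(x)=\frac{\nu}{m^{n-2}}.\tag{2}$$

Take $p=q/m^{n-2}$ and $d=n+2$. All generated strings have length $d\le m(n+1)+1=|N|$, so both questions have the answer yes exactly when $\nu\ge q$. The construction takes polynomial time, which proves hardness.

For membership in **NP**, guess $x=x_1\dots x_L$, where $L\le|N|$, and compute $pr_G(x)=\beta_1(S)$ by the usual recurrence

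$$\beta_L(A)=P(A\to x_L),\qquad \beta_i(A)=\sum_{B\in N}P(A\to x_iB)\,\beta_{i+1}(B),$$

in which absent rules count as 0. If $D$ is the product of the denominators of the rule probabilities, all these numbers are multiples of $D^{-L}$ in $[0,1]$, so they have polynomially many bits. $\bigtriangledown$

We turn to the optimization version.

**Problem** *Maximum Probability of a String* (*MaxPS*).
**Instance** An *SRG* $G$.
**Solution** A string $x\in\Sigma^\star$.
**Measure** $pr_G(x)$.

A solution is *$\rho$-approximate* if its measure is within a factor $\rho$ of the optimum. The class **APX** consists of the **NP** optimization problems, with positive integer measures, that have a polynomial-time $\rho$-approximation algorithm for some constant $\rho$.

As in [2], a reduction maps an instance $I$ and a rational $\rho>1$ to a new instance, and maps solutions of the new instance back to solutions of $I$. Both maps run in polynomial time for fixed $\rho$, and $\rho$-approximate solutions must go back to $\rho$-approximate solutions. This is an AP-reduction with constant 1 [1].

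We use the **NP**-completeness of *X3C* in the form given by its textbook proof [5, proofs of Theorems 2.1, 3.1 and 3.2]. *An instance of any fixed **NP** search problem can be turned in polynomial time into an X3C instance that has an exact cover if and only if the original has a witness, and a witness can be read from any exact cover in polynomial time.*

**Theorem 2:** *MaxPS* is **APX**-hard. Unless **P** = **NP**, it has no polynomial-time approximation within any constant factor, and so no polynomial time approximation scheme.

**Proof of Theorem 2:**

*An approximate string gives a maximum packing.* Given $F$ and $\rho>1$, let $r=m\lceil\rho\rceil$. Form $G^r$ from $r$ copies of $G$ with disjoint non-terminals and start symbols $S_1,\dots,S_r$. Start at $S_1$, and in each copy $i<r$ replace every rule $A\to\#$ by $A\to\#S_{i+1}$. By (1),

$$pr_{G^r}(\#w^1\#\cdots\#w^r\#)=\prod_{i=1}^r\frac{|C(w^i)|}{m^{n-2}}\qquad(w^1,\dots,w^r\in F^n),$$

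and all other strings have probability 0. By (2), the optimum is $(\nu/m^{n-2})^r$. If no $C(w^i)$ is a maximum packing, the probability divided by the optimum is at most

$$(1-1/\nu)^r\le e^{-r/m}\le e^{-\rho}<1/\rho .$$

So in any $\rho$-approximate string, the largest $C(w^i)$ is a maximum packing. A $\rho$-approximation algorithm would therefore decide *X3C*, which proves the second assertion.

*A maximum packing approximates any problem in **APX**.* Let $I$ be an instance of such a problem. Its measures lie in $[1,2^b]$, with $b$ polynomial in $|I|$. Let $t$ be least with $\rho^t\ge2^b$, so that $t=O(b)$ for fixed $\rho$. For $0\le k\le t$, turn the search for a solution of measure at least $\rho^k$ (at most $\rho^k$, for a minimization problem) into an *X3C* instance $F_k$. Put these instances on disjoint ground sets, let $F$ be their union, and map $I$ to the grammar $G^r$ built from $F$.

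To map a string back, take its largest $C(w^i)$, read a solution of $I$ from each $F_k$ on which this packing is an exact cover, and return the best one. If the string is malformed or yields no solution, return the output of the problem's constant-factor algorithm.

Suppose the string is $\rho$-approximate. Then the packing is maximum in $F$, hence in each $F_k$, so it yields a solution for every attainable threshold. Some attainable threshold is within a factor $\rho$ of the optimum of $I$. The solution returned is therefore $\rho$-approximate. $\bigtriangledown$

Three remarks help in comparing this proof with the earlier ones.

1. If PCP-based results are allowed, as in [2], **APX**-hardness takes one line. By (1) and (2), the map $w\mapsto C(w)$ preserves approximation ratios, and finding a maximum packing of triples is **APX**-hard [7, 8].

2. Two terminals suffice. Give the triples distinct names of $\ell=\lceil\log_2(m+1)\rceil$ bits, write 0 for $\#$, and produce each position bit by bit, using the name of $T$ at the positions in $T$ and fair bits elsewhere. The denominator in (1) and (2) becomes $m2^{\ell(n-3)}$, and the length becomes $\ell n+2\le m(\ell n+1)+1=|N|$. The proofs are otherwise unchanged.

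3. Nothing depends on the sets having three elements. For sets of any common size $s\ge1$, (1) and (2) hold with denominator $m^{n-s+1}$. One could thus start from independent set, representing each vertex by its incident edges, padded to a common size with one or more private points.

## 3 Stochastic Regular Syntax-Directed Translation Schemes

**Definition 3:** A *Stochastic Regular Syntax-Directed Translation Scheme* (*SRT*) $E=\langle N,\Sigma,\Delta,R,S,P\rangle$ is defined like an *SRG*, except that each rule also writes a word $\omega$ over an output alphabet $\Delta$ disjoint from $\Sigma$. Rules are written $A\to aB,\omega B$ or $A\to a,\omega$. The greatest length of such an $\omega$ is denoted $l_{max}$.

**Definition 4:** $pr_E(x,y)$ is the total probability of the derivations from $S$ with input $x$ and output $y$.

**Problem** *Most Probable Translation* (*MPT*).
**Instance** An *SRT* $E$, a string $x\in\Sigma^\star$ and a rational $p>0$.
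**Question** Does some $y\in\Delta^\star$ with $|y|\le|N|\cdot l_{max}$ satisfy $pr_E(x,y)\ge p$?

*MaxPT* is the problem of maximizing $pr_E(x,y)$ over $y$, given $E$ and $x$.

Let $H$ be an *SRG* all of whose strings have the same length $L$. Following [2], build a scheme $E$ with a single input letter $\diamond$. Replace $A\to aB$ by $A\to\diamond B,aB$ and $A\to a$ by $A\to\diamond,a$, keeping the probabilities. Derivations correspond one to one, so

$$pr_E(\diamond^L,y)=pr_H(y)\quad\text{for every }y.\tag{3}$$

**Theorem 3:** *MPT* is **NP**-complete.

**Proof of Theorem 3:**

Apply (3) with $H=G$, $L=n+2$ and the threshold $p$ of Theorem 1. Here $l_{max}=1$ and $L\le|N|$, so the length bound excludes no generated string. This proves hardness.

For membership, guess $y$ and use the recurrence of Theorem 1 with an additional index for the position in $y$. Every rule reads one input letter, so the entries can be computed from right to left in $x$, and they are multiples of $D^{-|x|}$ in $[0,1]$. $\bigtriangledown$

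**Theorem 4:** *MaxPT* is **APX**-hard. Unless **P** = **NP**, it has no polynomial-time approximation within any constant factor.

**Proof of Theorem 4:**

Apply (3) with $H=G^r$ and $L=r(n+2)$. Solutions and measures are the same as in the proof of Theorem 2, so that proof applies. $\bigtriangledown$

## 4 Conclusions

All four theorems of [2] follow from identity (1): when each triple signs its own positions, the derivations of a string form a packing. One copy of the grammar gives **NP**-completeness, and a chain of copies gives the approximation results without the PCP theorem.

The argument also answers the closing question of [2]: unless **P** = **NP**, neither optimization problem has a constant-factor approximation. For hidden Markov models this answer is already due to Lyngsø and Pedersen [9].
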